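\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\smallqed}{\hfill{\tiny ($\diamond$)}\par\medskip}
\newcommand{\claim}[2]{\par\medskip{\bf Claim #1:} {\em #2}\par\medskip{\bf Proof of Claim #1:}}
\newcommand{\again}[2]{\par\medskip\noindent{\bf Lemma \ref{#1}.} {\em #2}}
\newcommand{\ED}[2]{$(#1)$-$#2$-{\sc free Editing}}
\newcommand{\paw}{\mathrm{paw}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}

\title{A Complexity Dichotomy for $H$-free Editing with Local Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix a graph $H$ and integers $a,d\ge 0$. In \ED{a,d}{H}, each vertex of an input graph has a budget of at most $a$ edge additions and at most $d$ edge deletions, and the task is to reach a graph with no induced copy of $H$ within these budgets. For the three-vertex path this is $(a,d)$-{\sc Cluster Editing}, whose classification was completed when Gutin and Yeo (2023) solved the case $a=d=1$ in polynomial time. We prove a dichotomy (in P or NP-complete) for every graph $H$ and all $a,d$ with $a+d\ge 2$. In particular, \ED{1,1}{H} is in P if $H$ has at most three vertices and is NP-complete otherwise. For each of the two pairs with $a+d=1$ we classify all graphs $H$ but three. Our main algorithm partitions a graph into prescribed joins whose boundaries are matchings. It decides whether deleting a matching can produce a cograph, and it gives a short proof of the theorem of Gutin and Yeo.
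\end{abstract}

\section{Introduction}

A graph is {\em $H$-free} if none of its induced subgraphs is isomorphic to $H$. The problem $H$-{\sc free Editing} asks whether a graph can be made $H$-free by adding and deleting at most $k$ edges in total. The $P_3$-free graphs are the disjoint unions of cliques, so the case $H=P_3$ is {\sc Cluster Editing}. For every $H$ the problem is fixed-parameter tractable in $k$ \cite{Cai}. Aravind, Sandeep and Sivadasan \cite{ASS} proved that it is {\sf NP}-complete as soon as $H$ has three vertices. When errors are spread over the whole input, $k$ is large even though each vertex is involved in few errors. This led Komusiewicz and Uhlmann \cite{KU} and Abu-Khzam \cite{AK} to bound the number of edits at each vertex.

We study Abu-Khzam's model for an arbitrary forbidden graph. Fix $H$ and integers $a,d\ge0$. An instance of \ED{a,d}{H} is a graph $G$ with weights $a^*:V(G)\to\{0,\dots,a\}$ and $d^*:V(G)\to\{0,\dots,d\}$. A {\em solution} consists of a set $A$ of non-edges and a set $D$ of edges such that $G-D+A$ is $H$-free and each vertex $v$ lies in at most $a^*(v)$ pairs of $A$ and at most $d^*(v)$ pairs of $D$. The question is whether a solution exists.

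For $H=P_3$ the complexity is known. The problem is {\sf NP}-complete for $(a,d)=(0,2)$ \cite{KU} and $(a,d)=(2,1)$ \cite{AK}, and hence for all larger budgets. It is in {\sf P} for $(0,1)$ and for every pair $(a,0)$ \cite{AK}. Gutin and Yeo \cite{GY} settled the last case by proving that $(1,1)$-{\sc Cluster Editing} is in {\sf P}, and they asked whether their reductions could be shortened.

The results we know for other target classes concern the deletion of a matching, without vertex weights. Churchley \cite{Ch} showed that one can decide in polynomial time whether some matching meets all triangles, and that the analogous problem is {\sf NP}-complete for each longer cycle and each tree of diameter at least four, taken as not necessarily induced subgraphs. Deleting a matching to obtain a forest is {\sf NP}-complete \cite{PS}. For star forests the problem is polynomial, as Banerjee, Marciano, Mond, Petr and Portier \cite{BMMPP} showed by extending work of Campbell, H\"orsch and Moore \cite{CHM}.

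The theorem of Gutin and Yeo shows that local budgets can make an {\sf NP}-complete editing problem easy. We determine how far this phenomenon goes. Call a case {\em trivial} if $H$ has at most two vertices, or $a=0$ and $H$ has at most one edge, or $d=0$ and $H$ has at most one non-edge. For $a+d\ge2$ we prove that, up to complementation, every non-trivial case is {\sf NP}-complete except $(1,1)$-{\sc Cluster Editing} and the case $H=K_3$, $d=1$ (Theorem~\ref{thm:main}). For $(a,d)=(0,1)$ we find eight non-trivial polynomial cases and prove {\sf NP}-completeness for all other non-trivial $H$, apart from three graphs on at most five vertices which we leave open (Theorem~\ref{thm:one}). The proof has two parts.

\begin{description}
\item[Part 1] A series of reductions, which shows that deleting a matching is already hard for all but eleven graphs $H$ with at least two edges, and which treats larger budgets for those eleven graphs.
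\item[Part 2] Algorithms for the remaining cases. The main one (Lemma~\ref{lem:tiling}) implies the theorem of \cite{GY} and the star forest theorem of \cite{BMMPP}, and it solves the case $H=P_4$, $(a,d)=(0,1)$.
\end{description}

Section~\ref{sec:scheme} states the reductions. Section~\ref{sec:alg} gives the algorithms and derives the two theorems. The reductions are proved in Section~\ref{sec:red}, and Section~\ref{sec:disc} lists what remains open.

\medskip

We use the following notation. The disjoint union and the join of two graphs are $X+Y$ and $X\vee Y$, the union of $q$ disjoint copies of $X$ is $qX$, and the complement of $X$ is $\overline X$. The path $P_n$ and the cycle $C_n$ have $n$ vertices. The {\em paw} is $K_1\vee(K_2+K_1)$ and the {\em butterfly} is $K_1\vee 2K_2$. A {\em copy} of $H$ is an induced subgraph isomorphic to $H$, and a {\em leaf} is a vertex of degree one. A {\em co-component} of $G$ is the vertex set of a component of $\overline G$. For $C\subseteq V(G)$, let $\partial C$ be the set of edges with exactly one end in $C$. A vertex $v$ is {\em frozen} if $d^*(v)=0$, and an edge is {\em deletable} if neither end is frozen.

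We call $H$ {\em $(a,d)$-hard} if \ED{a,d}{H} is {\sf NP}-hard; the problem always belongs to {\sf NP}. Hardness is preserved when $a$ or $d$ increases, and $H$ is $(a,d)$-hard if and only if $\overline H$ is $(d,a)$-hard. The restriction of a solution to an induced subgraph is a solution for that subgraph.

\section{Scheme of the series of reductions}\label{sec:scheme}

Let $\cP$ consist of all graphs with at most one edge and the eight graphs
$$P_3,\quad K_3,\quad P_4,\quad \paw,\quad P_3+K_1,\quad P_3+2K_1,\quad 2K_2,\quad 2K_2+K_1 .$$
Let $\cU=\{K_3+K_1,\ P_4+K_1,\ \paw+K_1\}$ and $\cX=\cP\cup\cU$.

The first lemma allows induction on $H$. Its statements on degrees adapt a reduction of \cite{ASS} to local budgets.

\begin{lemma}\label{lem:peel}
Let $H'$ be obtained from $H$ by removing one isolated vertex, or all vertices of minimum degree, or all vertices of maximum degree. If $H'$ is $(a,d)$-hard, then so is $H$.
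\end{lemma}

The next three lemmas supply the base cases.

\begin{lemma}\label{lem:conn}
Let $H\notin\{K_3,2K_2\}$ have no isolated vertex. If $H$ or $\overline H$ is 2-connected, then $H$ is $(0,1)$-hard.
\end{lemma}

\begin{lemma}\label{lem:iso}
The graph $X+2K_1$ is $(0,1)$-hard for each $X\in\{K_3,\,P_4,\,\paw,\,2K_2,\,P_3+K_1\}$.
\end{lemma}

Let $F_r$ be the star $K_{1,r}$ with one edge subdivided, and let $T_q=K_1\vee(K_2+qK_1)$. Obtain $T'_q$ from $T_q$ by attaching a new leaf to a vertex of degree two, and $T''_q$ by attaching a new leaf to a leaf.

\begin{lemma}\label{lem:dom}
The following graphs are $(0,1)$-hard: $K_{1,r}$ and $F_r$ for $r\ge3$, the butterfly, $T_q$ for $q\ge2$, and $T'_q$ and $T''_q$ for $q\ge1$.
\end{lemma}

These base cases suffice.

\begin{lemma}\label{lem:all}
Every graph $H\notin\cX$ is $(0,1)$-hard.
\end{lemma}

The last lemma deals with larger budgets inside $\cX$.

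\begin{lemma}\label{lem:two}
The graphs $K_3$, $2K_2$ and $P_4$ are $(0,2)$-hard. The graph $P_4$ and the paw are $(1,1)$-hard.
\end{lemma}

\section{Polynomial-time algorithms and the dichotomy}\label{sec:alg}

A non-empty set $C\subseteq V(G)$ is a {\em tile} if $\partial C$ is a matching and either $|C|=1$ or the complement of $G[C]$ is disconnected. A {\em centre} of $C$ is a vertex of $C$ adjacent to all other vertices of $C$. A tile without a centre is spanned by some $K_{p,q}$ with $p,q\ge2$. If it has four vertices, it induces $C_4$ and we call it a {\em square}. If it has more, we call it {\em thick}. The vertices of a square have degree at most three in $G$.

Part (c) of the next lemma rests on the fact, also used in \cite{AK,GY}, that a 4-cycle is either kept whole or cut along two opposite edges.

\begin{lemma}\label{lem:tiles}
\begin{enumerate}[(a)]
\item All tiles of $G$ can be listed in polynomial time.
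\item A tile that meets a triangle or a thick tile contains it. In particular, a square meets neither.
\item If a tile $C\ne Q$ meets a square $Q$, then $C\cap Q$ is an edge $f$, and $C$ consists of $f$ and the neighbours of $f$ outside $Q$. Either $C$ is a square, or $C$ has a centre and an end of $f$ has degree two in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A tile with centre $v$ is $N[v]$ with at most one vertex removed. For a tile $C$ spanned by $K_{p,q}$ with $p,q\ge2$, start with two vertices on the same side and repeatedly add a vertex with two neighbours in the current set. This produces exactly $C$, because a vertex outside $C$ has at most one neighbour in $C$.

(b) A triangle stays connected when a matching is deleted, and so does $K_{p,q}$ for $p\ge2$, $q\ge3$.

(c) By (b), $C$ is not thick. It does not properly contain $Q$, since its centre would then be a centre of $Q$ or form a triangle with an edge of $Q$. So the matching $\partial C$ contains two opposite edges of $Q$, and $f=C\cap Q$ is an edge. All other edges at the ends of $f$ lie inside $C$. If $C$ is a square, these edges account for its four vertices. Otherwise $C$ has a centre, which is an end of $f$ because $Q$ meets no triangle. For the same reason the other end of $f$ has no further neighbour in $C$, and so it has degree two in $G$.
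\end{proof}

Call an edge {\em inner} if it lies in a triangle, a square or a thick tile, and a {\em link} otherwise. A {\em hub} is either the vertex set of a component of the graph formed by the inner edges, or a single vertex of degree at least three that lies on no inner edge. Vertices in no hub are {\em light}; they have degree at most two. A hub is {\em solid} if every tile that meets it contains it. By Lemma~\ref{lem:tiles}(b), every hub is solid or is a connected union of squares.

\begin{lemma}\label{lem:link}
Suppose that a tile $C$ contains both ends of a link $uv$, where $v$ lies in a hub. Then $v$ is the unique centre of $C$, the vertex $u$ is light, and $v$ is its only neighbour in $C$. Hence a tile that meets a hub $R$ consists of vertices of $R$ and, possibly, light vertices attached to its centre by links.
\end{lemma}
\begin{proof}
As $uv$ is not inner, $C$ has a centre and this centre is $u$ or $v$. The other end of the link has only one neighbour in $C$, since $uv$ is in no triangle. That end therefore has degree at most two in $G$. A vertex on an inner edge is on at least two of them, so every hub vertex on a link has degree at least three. Thus that end is $u$, and $u$ is light. Since $v$ has at least two neighbours in $C$, no other vertex is a centre. The last statement follows because $G[C]$ is connected.
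\end{proof}

We will use the following theorem of Edmonds and Johnson \cite{EJ}. Let $M$ be an integer matrix in which the absolute values in each column sum to at most two. Then one can decide in polynomial time whether $Mx=b$ has an integer solution within given bounds on the variables. The idea of encoding paths of light vertices in a factor problem also appears in \cite{CHM,BMMPP}.

\begin{lemma}\label{lem:tiling}
Given a graph $G$ and any list $\cL$ of its tiles, one can decide in polynomial time whether $V(G)$ has a partition into members of $\cL$.
\end{lemma}
\begin{proof}
A {\em cover} of a hub $R$ is a family of members of $\cL$, all meeting $R$, such that each vertex of $R$ lies in exactly one of them. A {\em port} of $R$ is a pair $(v,e)$ where $v\in R$ and $e$ is a link at $v$. The {\em state} of a cover gives this port the value 1 if the tile containing $v$ contains both ends of $e$, and the value 0 otherwise. A {\em ball} is the set of all 0/1 vectors that differ from a fixed vector in at most one coordinate.

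\claim{A}{The covers of a hub $R$ can be listed in polynomial time. Either their states lie in a ball, or $R$ has at most two ports.}
First let $R$ be solid, so that a cover is a single tile. If some $v\in R$ is on two links, then every such tile contains one of them. By Lemma~\ref{lem:link}, all ports at other vertices then have value 0, while at most one port at $v$ has value 0. If no vertex of $R$ is on two links, Lemma~\ref{lem:link} shows that at most one port has value 1. In both cases the states lie in a ball.

Now let $R$ be a connected union of squares. By Lemma~\ref{lem:tiles}(c), a cover treats a square $Q$ in one of three ways: it contains $Q$, or it contains the two tiles determined by one of the two pairs of opposite edges of $Q$. The tile containing any one vertex of $Q$ tells us which of these occurs. The choice on one square therefore determines the whole cover. So there are at most three covers, and we can find them. A port at a vertex of $Q$ has value 0 exactly when $Q$ belongs to the cover.

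If all covers have the same state, we are done. Otherwise, let a port $(v,e)$ have value 0 in a cover $S$ and value 1 in a cover $S'$. Let $\Sigma$ be the set of squares that belong to exactly one of $S$ and $S'$. Some $Q_1\in\Sigma\cap S$ contains $v$. Each $Q\in\Sigma$ meets two tiles of the other cover, in two opposite edges which we call its {\em rungs}. By Lemma~\ref{lem:tiles}(c), a rung is either {\em shared} with another square of $\Sigma$, of which it is also a rung, or it has an end of degree two. The rung of $Q_1$ at $v$ is not shared, because the tile of $S'$ at $v$ contains a link.

Start at $Q_1$ and keep crossing the opposite rung as long as it is shared. This gives distinct squares $Q_1,\dots,Q_k$ and ends at a second unshared rung. Let $W$ be the union of these squares. Each end of a shared rung has all three of its edges in these squares, and each of the two unshared rungs has an end of degree two. So at most two vertices of $W$ have a further edge, each has only one, and one of these edges is the link $e$. Thus at most one inner edge leaves $W$. A square meeting both $W$ and $R\setminus W$ would give two such edges. Hence $R=W$, and $R$ has at most two ports.\smallqed

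Give every port a 0/1 variable. For each hub, impose the constraint that the values on its ports form the state of a cover. Next let $P$ be a component of the subgraph induced by the light vertices. It is a path or a cycle, and at most two ports have a link that ends in $P$. Impose the following constraint on these ports: the links of value 1 end at distinct vertices of $P$, and the other vertices of $P$ can be partitioned into members of $\cL$. A tile inside $P$ consists of at most three consecutive vertices, so this constraint can be computed by dynamic programming.

By Lemma~\ref{lem:link}, every tile meets at most one hub, and the light vertices in a cover are exactly the ends of its links of value 1. Hence the required partition exists if and only if all constraints can be satisfied.

Discard the constraints that allow every assignment. A proper subset of $\{0,1\}^k$ with $k\le2$ lies in a ball. So, by Claim A, each remaining constraint allows a subset of a ball, say the ball around $c$. We can find $c$, because it differs from any allowed vector in at most one coordinate. For the variables $x_i$ of the constraint, write $y_i$ for $x_i$ if $c_i=0$ and for $1-x_i$ if $c_i=1$. With a new 0/1 variable $y_0$, the ball is described by the equation $y_0+\sum_i y_i=1$. Each forbidden vector of the ball is excluded by fixing one term of this equation to zero. Every variable occurs in at most two equations, with coefficient $\pm1$, so the theorem of Edmonds and Johnson applies.
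\end{proof}

The $P_4$-free graphs, or {\em cographs}, are closed under disjoint unions and joins. Every connected cograph with at least two vertices has a disconnected complement \cite{Se}. The first statement of the next lemma is the theorem of Gutin and Yeo.

\begin{lemma}\label{lem:paths}
\ED{1,1}{P_3} and \ED{0,1}{P_4} are in {\sf P}.
\end{lemma}
\begin{proof}
Consider a solution of the first problem. We may assume that no resulting clique consists of two vertices that are non-adjacent in $G$. The non-edges of $G$ inside a resulting clique form a matching, and so do the edges leaving it. Hence every such clique is a tile. Let $\cL$ consist of the tiles $C$ such that all edges of $\partial C$ are deletable and the non-edges inside $C$ form a matching on vertices with $a^*=1$. A solution exists if and only if $V(G)$ has a partition into members of $\cL$, and Lemma~\ref{lem:tiling} applies.

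For the second problem, put $d_C(v)=d^*(v)-|N(v)\setminus C|$ for $v\in C$. Call a tile $C$ {\em good} if $d_C\ge0$ and $(G[C],d_C)$ is a YES-instance. If $D$ is a solution, then every component of $G-D$ is a good tile. Conversely, a partition into good tiles gives a solution. By Lemma~\ref{lem:tiling}, it suffices to find the good tiles.

If $G[C]$ is a single vertex, a star or $C_4$, then $C$ is good exactly when $d_C\ge0$. Any other tile $C$ is thick or contains a triangle, so it contains a solid hub $R$ with $|R|\ge3$. By Lemma~\ref{lem:link}, either $C=R$, or $G[C]$ arises from $G[R]$ by attaching leaves to a centre. In both cases $G[R]$ has at least two co-components. Let $Z_1,\dots,Z_m$ be those with at least two vertices. Then $G[C]$ is built from the graphs $G[Z_i]$ and single vertices by unions and joins, and $d_C=d_R$ on every $Z_i$. So $C$ is good if and only if $d_C\ge0$ and each $(G[Z_i],d_R)$ is a YES-instance.

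These instances depend only on $R$, and we solve each of them once, recursively. Taken over all hubs, their vertex sets are disjoint proper subsets of $V(G)$. The whole recursion therefore makes fewer than $2|V(G)|$ calls.
\end{proof}

The case $H=K_3$ below is known when all weights are one \cite{Ch}. We include a proof for arbitrary weights, which uses the limited backtracking of \cite{EIS}. We also need Olariu's theorem \cite{Ol}: a graph is paw-free if and only if each of its components is triangle-free or complete multipartite.

\begin{lemma}\label{lem:easy}
\ED{a,d}{H} is in {\sf P} if (a) $a=0$ and $H$ has at most one edge, or (b) $H=K_3$ and $d=1$, or (c) $H\in\{\paw,P_3+K_1\}$ and $(a,d)=(0,1)$.
\end{lemma}
\begin{proof}
(a) If $H$ has no edge, deletions cannot help. If it has one edge, the edge of every copy must be deleted. We make these deletions until no copy is left and then check the budgets.

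(b) Additions cannot help. Pick a triangle and, for each of its deletable edges $e$, make the following attempt. Start with $M=\{e\}$. While some triangle has no edge in $M$ but has a vertex covered by $M$, add the edge opposite that vertex to $M$. Abandon the attempt if $M$ stops being a matching of deletable edges. Every solution containing $e$ contains $M$, so the answer is NO if no attempt succeeds. If an attempt succeeds, then every triangle that meets $V(M)$ has an edge in $M$. Hence $G$ is equivalent to the smaller instance $G-V(M)$.

(c) Let $H$ be the paw. If $G$ can be made triangle-free, the answer is YES. Otherwise, consider the graph formed by the edges of $G$ that lie in triangles. By (b) we can find a component of it, with vertex set $R$, such that $G[R]$ cannot be made triangle-free. For any solution $D$, the set $R$ lies in one component of $G-D$, since a triangle loses at most one edge. This component contains a triangle, so it is complete multipartite and all its edges lie in triangles. Its vertex set is therefore $R$, and $\partial R\subseteq D$. We delete $\partial R$ and reduce the weights, rejecting if one becomes negative. We test by (a) whether $G[R]$ can be made complete multipartite, that is, $(K_2+K_1)$-free. If so, we continue with $G-R$.

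Let $H=P_3+K_1$, the complement of the paw. As $\overline H$ is connected, the co-components of $G$ can be treated separately. So let $\overline G$ be connected. Then $\overline{G-D}$ is connected for every $D$. By Olariu's theorem, $G-D$ is $H$-free exactly when it is $3K_1$-free or $P_3$-free. The first is achievable only if $G$ is already $3K_1$-free, and the second is decided by Lemma~\ref{lem:paths}.
\end{proof}

\begin{lemma}\label{lem:sat}
\ED{0,1}{H} is in {\sf P} for $H\in\{2K_2,\ 2K_2+K_1,\ P_3+2K_1\}$.
\end{lemma}
\begin{proof}
We reduce to 2-SAT, which is in {\sf P} \cite{EIS}. Take a variable ``$e\in D$'' for each deletable edge $e$, and 2-clauses saying that $D$ is a matching. Consider each injection $\varphi:V(H)\to V(G)$ that maps edges to edges, and let $N$ be the set of edges of $G$ that are images of non-edges. If $N$ is a matching of deletable edges, add the following clause: some edge of $N$ is not in $D$, or some deletable edge of $\varphi(E(H))$ that avoids $V(N)$ is in $D$. Together these clauses say exactly that $D$ is a solution.

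If $H$ is $2K_2$ or $2K_2+K_1$, the edges in such a clause are pairwise disjoint and lie within five vertices. So the clause has at most two literals.

Let $H=P_3+2K_1$. A clause with more than two literals has the form
$$uu'\notin D\ \text{ or }\ xy\in D\ \text{ or }\ yz\in D,$$
where $xyz$ is an induced path with no neighbour in $\{u,u'\}$. If this path lies in a copy of $H$ in $G$, the clause follows from a shorter one and we drop it. Otherwise, call a vertex a {\em pointer to $x$} if it is adjacent to exactly one of $u,u'$ and its only neighbour on the path is $x$. Define pointers to $z$ in the same way. If there is a pointer, name the ends of the path so that it points to $x$, and remove the literal $xy\in D$. If there is no pointer, replace the clause by $uu'\notin D$. The new clause implies the old one, so it remains to show that every inclusion-minimal solution $D$ satisfies it. Assume $uu'\in D$.

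Suppose that $w$ is a pointer to $x$, adjacent to $u$, say. If $xy\in D$, then the path $uwx$ and the vertices $u',z$ form a copy of $H$ in $G-D$. Hence $xy\notin D$, and so $yz\in D$.

Finally we show that a pointer exists. By minimality, restoring $uu'$ creates a copy of $H$. Say it consists of a path $u'uw$ and vertices $h,h'$. As $D$ is a matching, $u'w\notin E(G)$. We claim that no $s\in\{x,y,z\}$ is adjacent to $w$ in $G-D$. This is clear if $s\in\{h,h'\}$. Otherwise $s$ is non-adjacent in $G-D$ to $h$ or to $h'$, or else $hsh'$ and $u,u'$ would form a copy of $H$. Say $s$ is non-adjacent to $h$. Then an edge $ws$ would give a copy formed by $uws$ and $u',h$. This proves the claim.

So all edges of $G$ between $w$ and the path lie in $D$, and there is at most one. There is at least one, since otherwise $x,y,z,u',w$ induce $H$ in $G$. It is not $wy$, because $D$ contains $xy$ or $yz$. Thus $w$ is a pointer.
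\end{proof}

We can now prove our two theorems.

\begin{theorem}\label{thm:main}
Let $H$ be any graph and let $a+d\ge2$. Then \ED{a,d}{H} is in {\sf P} in the following cases and is {\sf NP}-complete in all others.
\begin{enumerate}[(i)]
\item $H$ has at most two vertices.
\item $a=0$ and $H$ has at most one edge, or $d=0$ and $\overline H$ has at most one edge.
\item $H=K_3$ and $d=1$, or $\overline H=K_3$ and $a=1$.
\item $H$ or $\overline H$ is $P_3$, and $a=d=1$.
\end{enumerate}
In particular, \ED{1,1}{H} is in {\sf P} if $|V(H)|\le3$ and is {\sf NP}-complete otherwise.
\end{theorem}
\begin{proof}
In case (i) there is at most one $H$-free graph on a given vertex set. The other cases follow from Lemmas~\ref{lem:paths} and~\ref{lem:easy} and complementation. Assume that none of them holds.

Let $a=0$, so that $d\ge2$ and $H$ has at least two edges. If $H\notin\cX$, use Lemma~\ref{lem:all}. If $H\in\cX$, remove its isolated vertices and, if a paw remains, its leaf. The result is $P_3$, $K_3$, $P_4$ or $2K_2$, which is $(0,2)$-hard by \cite{KU} or Lemma~\ref{lem:two}. Now apply Lemma~\ref{lem:peel}. The case $d=0$ follows by complementation.

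Let $a,d\ge1$. If $H$ has three vertices, we may assume that it is $K_3$ or $P_3$. Then either $d\ge2$, which was treated above, or $H=P_3$ and $a\ge2$, which is hard by \cite{AK}. Let $H$ have at least four vertices. If $H$ or $\overline H$ is not in $\cX$, use Lemma~\ref{lem:all}. Otherwise both have at most four edges, so $H$ has exactly four vertices. By inspection of $\cX$, one of $H,\overline H$ is then $P_4$ or the paw, and Lemma~\ref{lem:two} applies.
\end{proof}

\begin{theorem}\label{thm:one}
\ED{0,1}{H} and \ED{1,0}{\overline H} are in {\sf P} if $H\in\cP$, and are {\sf NP}-complete if $H\notin\cP\cup\cU$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:all}, \ref{lem:paths}, \ref{lem:easy} and~\ref{lem:sat}.
\end{proof}

\section{Series of reductions}\label{sec:red}

We now prove the lemmas of Section~\ref{sec:scheme}.

\again{lem:peel}{Let $H'$ be obtained from $H$ by removing one isolated vertex, or all vertices of minimum degree, or all vertices of maximum degree. If $H'$ is $(a,d)$-hard, then so is $H$.}
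\begin{proof}
We extend an instance $G$ for $H'$ by new vertices with $a^*=d^*=0$, so the permitted edits stay the same. It suffices that, after any edits, the extended graph contains $H$ exactly when $G$ contains $H'$.

In the first case, one new isolated vertex achieves this. In the second case, let $\delta$ be the minimum degree of $H$. For every injection of $V(H')$ into $V(G)$, add a new copy of the removed vertices, joined to each other and to the image as in $H$. Every copy of $H'$ in the edited graph $G$ then extends to a copy of $H$. Conversely, all new vertices have degree $\delta$. So in any copy of $H$ the vertices of larger degree lie in $G$, and they induce $H'$. The third case follows by complementation.
\end{proof}

All remaining reductions start from a CNF formula $\Phi$ of the following form. Each clause has two or three literals, on distinct variables. Clauses with three literals have no negative literal. Each variable occurs twice positively and once negatively. Satisfiability is {\sf NP}-complete for such formulas, by the standard argument of \cite{To}. Indeed, take a formula with exactly three literals per clause in which every variable occurs at least twice. Replace the occurrences of each variable by new variables, and tie these together by a cycle of implications. Then exchange the two literals of each new variable whose occurrence in an original clause is negative.

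A {\em gadget} is an instance with some distinguished vertices, its {\em terminals}, which have $d^*=1$. Unless we say otherwise, every vertex of a gadget has $d^*=1$ and $a^*=0$. A solution of a gadget {\em uses} a terminal if it deletes an edge of the gadget at that terminal.
\begin{itemize}
\item A {\em variable gadget} has terminals $t_0,t_1,t_2$, and each of its solutions uses $t_0$ or uses both $t_1$ and $t_2$. It is {\em exact} if some solution uses only $t_0$ and some solution uses only $t_1$ and $t_2$.
\item A {\em $k$-clause gadget} has $k$ terminals, and each of its solutions uses at least one. It is {\em exact} if, for each terminal, some solution uses only that terminal.
\end{itemize}
Freezing one terminal of a 3-clause gadget gives a 2-clause gadget and preserves exactness. We obtain 2-clause gadgets in this way unless we describe them separately.

For $\ell\ge0$, build an instance $G_\ell$ from one gadget for each variable and each clause of $\Phi$. The terminal $t_0$ represents the negative occurrence of its variable, and $t_1,t_2$ represent the positive ones. Connect each of them to its own terminal of the appropriate clause gadget by a {\em chain} of $\ell$ further 2-clause gadgets, in which consecutive gadgets share a terminal. For $\ell=0$ the two terminals are identified. The incidence graph of $\Phi$ is simple and bipartite. Hence two gadgets share at most one vertex, and a cycle of $G_\ell$ that does not lie in one gadget has at least $4(\ell+1)$ vertices. In particular, every triangle lies in one gadget.

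\begin{lemma}\label{lem:sound}
If $G_\ell$ has a solution, then $\Phi$ is satisfiable. This remains true if we first join all pairs of vertices that lie in no common gadget.
\end{lemma}
\begin{proof}
The solution restricts to a solution of every gadget, and no terminal is used by two gadgets. Make a variable true if its gadget uses $t_0$, and false otherwise. Then each variable gadget uses the terminals of all its false occurrences. Each clause gadget uses some terminal. Along the corresponding chain, each gadget must then use its terminal nearer the variable. So the variable gadget does not use its end of this chain, and the literal is true.
\end{proof}

Conversely, given exact gadgets and a satisfying assignment, we define the {\em standard edits} as follows. A true variable uses only $t_0$, and a false variable uses only $t_1,t_2$. A clause uses only the terminal of one true literal. A gadget on a chain uses only its terminal nearer the variable if the literal is true, and only its other terminal if it is false. These edits respect all budgets and make each gadget $H$-free. The remaining issue is to exclude copies of $H$ that are spread over several gadgets.

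\begin{lemma}\label{lem:glue}
Let $H$ or $\overline H$ be 2-connected. If $H$ has an exact variable gadget and an exact 3-clause gadget, both with $a^*=0$ and $d^*\le d$, then $H$ is $(0,d)$-hard.
\end{lemma}
\begin{proof}
Let $\ell=|V(H)|$. If $H$ is 2-connected, any two of its edges lie on a cycle of length at most $\ell$. So after the standard edits any copy of $H$ in $G_\ell$ would lie in one gadget, and there is none. If $\overline H$ is 2-connected, join all pairs of vertices that lie in no common gadget, and apply the same argument to $\overline H$ in the complement. Lemma~\ref{lem:sound} gives the other direction.
\end{proof}

Often $H$ itself serves as a gadget. In that case every solution deletes an edge, and deleting any one deletable edge is a solution.

\begin{lemma}\label{lem:self}
\begin{enumerate}[(a)]
\item If the non-isolated vertices of $H$ do not induce a complete multipartite graph, then $H$ has an exact variable gadget with $a^*=0$ and $d^*\le1$.
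\item If $H$ has an inclusion-minimal vertex cover with at least three vertices, then it has an exact 3-clause gadget with $a^*=0$ and $d^*\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are an edge $t_1t_2$ and a third, non-isolated vertex $m$ adjacent to neither end. Let $t_0$ be a neighbour of $m$, and freeze all but these four vertices. Every deletable edge other than $t_1t_2$ contains $t_0$. Deleting $t_0m$ or $t_1t_2$ shows exactness.

(b) Make three vertices of the cover terminals and freeze the rest of the cover. Every deletable edge contains a terminal. By minimality, each terminal has a neighbour outside the cover, which shows exactness.
\end{proof}

\again{lem:conn}{Let $H\notin\{K_3,2K_2\}$ have no isolated vertex. If $H$ or $\overline H$ is 2-connected, then $H$ is $(0,1)$-hard.}
\begin{proof}
By Lemma~\ref{lem:glue}, it suffices to find exact gadgets.

Suppose first that $H$ is not complete multipartite. Then the hypotheses imply that $H$ has at least five vertices. By Lemma~\ref{lem:self}, we only need a minimal vertex cover of size at least three. Suppose that a minimal cover $Z$ has at most two vertices. Every other vertex has a neighbour in $Z$. If $Z$ is independent, it is a maximal independent set, and its complement is the required cover. Otherwise $Z$ is an edge, and one of its ends has degree at least three. We then take the complement of a maximal independent set containing that end.

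Now let $H$ be complete multipartite. Then $\overline H$ is disconnected, so $H$ is 2-connected. It has at least four vertices, and so it contains a path $uvxy$, not necessarily induced. If $H=K_2\vee qK_1$, choose $v$ and $x$ to be the two vertices of the $K_2$. Take two copies of $H$ that share only the edge $uv$, and write $x_i,y_i$ for $x,y$ in the $i$th copy. Freeze all vertices except $u,v,x_1,y_1,x_2,y_2$.

\claim{A}{Each of $\{uv\}$, $\{vx_1,x_2y_2\}$ and $\{vx_2,x_1y_1\}$ is a solution.}
By symmetry, consider the first two sets. Both copies lose an edge, so a remaining copy $H^*$ of $H$ would have $\{u,v\}$ as a vertex cut, with vertices in both copies. A disconnected induced subgraph of a complete multipartite graph has no edges. As $H^*$ is 2-connected, all its other vertices are then common neighbours of $u$ and $v$. If $uv$ was deleted, this gives $H=K_{2,q}$. But then $H$ has no triangle, so $u$ and $v$ have no common neighbour. If $uv$ was not deleted, it gives $H=K_2\vee qK_1$. But then $x_1$ was the only common neighbour of $u$ and $v$ in the first copy, and $vx_1$ was deleted.\smallqed

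If no edge at $u$ is deleted, then the $i$th copy loses $vx_i$, $vy_i$ or $x_iy_i$, and $v$ loses at most one edge. Hence $u,y_1,y_2$ are the terminals of an exact 3-clause gadget. If instead we freeze $y_1$, then every solution that deletes no edge at $u$ deletes $vx_1$ and $x_2y_2$. So $(t_0,t_1,t_2)=(u,x_2,y_2)$ gives an exact variable gadget.
\end{proof}

The next proof glues copies of a 3-connected graph along pairs of vertices, a device also used in \cite{CC}.

\again{lem:iso}{The graph $X+2K_1$ is $(0,1)$-hard for each $X\in\{K_3,\,P_4,\,\paw,\,2K_2,\,P_3+K_1\}$.}
\begin{proof}
Let $H=X+2K_1$. Since $\overline H=K_2\vee\overline X$ is 2-connected, it again suffices to find exact gadgets. For the paw, both parts of Lemma~\ref{lem:self} apply.

Let $X\in\{P_4,2K_2,P_3+K_1\}$. Then $\overline X$ is connected, so $\overline H$ is 3-connected. Choose $S\subseteq V(X)$ that induces exactly two edges $e,f$. Take a {\em main} copy of $H$, with all vertices outside $S$ frozen. A {\em guarded} copy is a further copy of $H$ in which the two vertices of $2K_1$ are identified with the ends of $e$ in the main copy, so that it has $e$ as an extra edge. Its other vertices outside $S$ are frozen, and we write $e',f'$ for its two edges in $S$. Join all pairs of vertices that lie in no common copy.

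Every solution deletes $e$ or $f$. If it deletes $e$, it also deletes $e'$ or $f'$ in each guarded copy. Conversely, $\{f\}$ is a solution, and so is $e$ together with one of $e',f'$ from each guarded copy. Indeed, in the complement the ends of $e$ separate the copies from each other, so any remaining $H$ would have the vertex set of one copy. But each copy is left with $|E(H)|\pm1$ edges.

Let $t_0$ be an end of $f$ that is not on $e$. For the 3-clause gadget, use one guarded copy. Its terminals are $t_0$, an end of $e'$ not on $f'$, and an end of $f'$ not on $e'$. For the variable gadget, use two guarded copies. In the $i$th, freeze an end of $f'$ not on $e'$ and let $t_i$ be an end of $e'$. Both gadgets are exact.

Let $X=K_3$. We describe the complement of the gadget, in which edges are added. The aim there is that no two adjacent vertices have three pairwise non-adjacent common neighbours. Take adjacent frozen vertices $z,z'$ and three vertices $u_1,u_2,u_3$ adjacent to both. For each $i$, take two vertices $x_i,y_i$ adjacent to the two vertices $u_j$ with $j\ne i$. Every solution adds an edge between two of the $u_j$, say $u_1u_2$. The common neighbours $z,x_3,y_3$ then force it to add $x_3y_3$. These two additions suffice: afterwards only $zz'$ and $u_1u_2$ have three or more common neighbours, and these induce $K_2+K_1$ and $2K_2$. So $x_1,x_2,x_3$ are the terminals of an exact 3-clause gadget. Freezing $x_3$ and taking $(t_0,t_1,t_2)=(x_1,x_2,y_2)$ gives an exact variable gadget.
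\end{proof}

\again{lem:dom}{The following graphs are $(0,1)$-hard: $K_{1,r}$ and $F_r$ for $r\ge3$, the butterfly, $T_q$ for $q\ge2$, and $T'_q$ and $T''_q$ for $q\ge1$.}
\begin{proof}
For each family we give gadgets (see Figure~\ref{fig}), so that Lemma~\ref{lem:sound} applies. We then turn a satisfying assignment into a solution of the whole instance. This instance is $G_0$, except in Claim B.

\begin{figure}[htbp]
\begin{center}
\tikzset{o/.style={circle,draw,minimum size=15pt,inner sep=0pt,font=\scriptsize},
f/.style={o,fill=black!20},l/.style={f,minimum size=7pt}}
\begin{tikzpicture}[scale=0.85]
\node[o](a) at (0,0){$t_1$};\node[o](x) at (1,0){$x$};\node[f](y) at (2,0){$y$};
\node[o](b) at (3,0){$t_2$};\node[o](v) at (1.5,1.1){$v$};\node[o](c) at (1,-1){$t_0$};
\draw (a)--(x)--(y)--(b)--(v)--(a) (x)--(v)--(y) (x)--(c);
\node at (1.5,-2){(A)};
\end{tikzpicture}\hspace{2cm}
\begin{tikzpicture}[scale=0.85]
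\node[o](u) at (0,0){$u$};\node[o](x) at (1,.6){$x$};\node[o](y) at (1,-.6){$y$};
\node[f](v) at (2,0){$v$};\node[o](a) at (3,.6){$w_1$};\node[o](b) at (3,-.6){$w_2$};
\node[o](m) at (-1,.6){$m_1$};\node[o](n) at (-1,-.6){$m_2$};
\node[l](p) at (1,1.35){};\node[l](q) at (1,-1.35){};
\draw (m)--(u)--(n) (u)--(x)--(v)--(y)--(u) (p)--(x)--(y)--(q) (v)--(a)--(b)--(v);
\node at (1,-2){(C)};
\end{tikzpicture}

\medskip

\begin{tikzpicture}[scale=0.85]
\node[o](u) at (0,.6){$u$};\node[o](v) at (0,-.6){$v$};\node[l](s) at (-.8,.6){};
\draw (s)--(u)--(v);
\foreach \i in {1,2,3}{\node[o](x\i) at (1.4,2-\i){$x_\i$};\node[o](y\i) at (2.4,2-\i){$y_\i$};
\draw (u)--(x\i)--(v) (x\i)--(y\i);}
\node at (1,-1.8){(D)};
\end{tikzpicture}\hspace{1.5cm}
\begin{tikzpicture}[scale=0.85]
\node[o](u) at (0,.6){$u$};\node[o](v) at (0,-.6){$v$};\draw (u)--(v);
\foreach \i/\s in {1/-1,2/1}{\node[o](x\i) at (\s,0){$x_\i$};\draw (u)--(x\i)--(v);
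\foreach \j/\h in {1/.6,2/-.6}{\node[o](y\i\j) at (2*\s,\h){$y_{\i\j}$};
\node[o](m\i\j) at (3*\s,\h){$m_{\i\j}$};\draw (x\i)--(y\i\j)--(m\i\j);}}
\node at (0,-1.8){(E)};
\end{tikzpicture}
\caption{The graphs of Claims A, C, D and E for the smallest values of $r$ and $q$. Shaded vertices are always frozen.}\label{fig}
\end{center}
\end{figure}

\claim{A}{$K_{1,r}$ and $F_r$ are $(0,1)$-hard for $r\ge3$.}
The variable gadget consists of a path $t_1xyt_2$ with $y$ frozen, a vertex $v$ adjacent to its four vertices, an edge $xt_0$, and $r-3$ frozen leaves at each of $x$ and $v$. The vertex $x$, its frozen leaves and $t_0,t_1,y$ induce $K_{1,r}$, which $t_2$ extends to $F_r$. So if $t_0$ is not used, then $xt_1$ is deleted. Now $v$, its frozen leaves and $x,t_1,t_2$ induce $K_{1,r}$, which $t_0$ extends to $F_r$. This forces the deletion of $vt_2$.

The $k$-clause gadget has a vertex $z$ adjacent to the $k$ terminals and to $r-k$ frozen vertices, each of which carries a frozen leaf. The star at $z$ must lose an edge, so some terminal is used. For $H=F_3$ and $k=3$ this needs the surrounding graph $G_0$, which is enough for the proof of Lemma~\ref{lem:sound}. In that case each terminal is positive, so it keeps one of its two neighbours in its variable gadget, and this neighbour extends the star to $F_3$.

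Given a satisfying assignment, delete $xt_0$ for a true variable and $xt_1,vt_2$ for a false one. In each clause, delete the edge from $z$ to the terminal of one true literal. Then $z$ has degree $r-1$. The neighbourhood of any other vertex is covered by two cliques, apart from the $r-3$ leaves at $x$ and $v$. So the graph has no copy of $K_{1,r}$, and hence none of $F_r$.\smallqed

\claim{B}{The butterfly is $(0,1)$-hard.}
Take the variable and 3-clause gadgets of Lemma~\ref{lem:self}, which are butterflies. As the 2-clause gadget, take a butterfly whose vertex of degree four is frozen, with one terminal in each triangle. It can use either terminal or both. In $G_1$ make the standard edits, and then let each chain gadget also use its other terminal if that is still unused. Now every gadget has lost a triangle. Every terminal is used by one of its two gadgets and lies in no triangle of that gadget. So no vertex lies in two triangles.\smallqed

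\claim{C}{$T_q$ is $(0,1)$-hard for $q\ge2$.}
Take triangles $uxy$, $vxy$ and $vw_1w_2$, with $v$ frozen, and edges $um_1,um_2$. Attach $q-1$ frozen leaves to each of $x,y$ and $q-2$ frozen leaves to each of $u,v$.

Suppose that a solution deletes neither $um_1$ nor $um_2$. The copy of $T_q$ centred at $u$ forces the deletion of an edge of $uxy$. If this is $ux$, then the triangle $yxv$, the vertex $u$ and the leaves at $y$ form a copy in which no further edge can be deleted. The same holds for $uy$, by symmetry. So $xy$ is deleted, and the resulting copy centred at $v$ forces the deletion of $w_1w_2$. Thus $m_1,m_2,w_1$ are the terminals of a 3-clause gadget. Freezing $m_2$ and taking $(t_0,t_1,t_2)=(m_1,w_1,w_2)$ gives a variable gadget.

Use the sets $\{um_1\}$, $\{um_2\}$ and $\{xy,w_1w_2\}$ for the standard edits. We must check that no neighbourhood contains a copy of $K_2+qK_1$. The last set leaves the gadget triangle-free. After either of the first two, the neighbourhoods of $u$ and $v$ induce $K_2+(q-1)K_1$ and $2K_2+(q-2)K_1$, and those of $x$ and $y$ induce $P_3+(q-1)K_1$. None of these contains a copy. Every other neighbourhood in $G_0$ is covered by two cliques, whereas $K_2+qK_1$ is not.\smallqed

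\claim{D}{$T'_q$ is $(0,1)$-hard for $q\ge1$.}
Take triangles $uvx_i$ and edges $x_iy_i$ for $i=1,2,3$, and attach $q$ frozen leaves to $u$. For each $i$, these leaves and $u,v,x_i,y_i$ induce $T'_q$. If no edge at $u$ is deleted, then $vx_i$ or $x_iy_i$ is deleted for each $i$. So at least two of the edges $x_iy_i$ are deleted. Thus $u,y_1,y_2$ are the terminals of a 3-clause gadget. With $y_3$ frozen, they are the terminals $t_0,t_1,t_2$ of a variable gadget.

For the standard edits use $\{uv\}$ and the sets $\{vx_i,x_jy_j,x_ky_k\}$ with $\{i,j,k\}=\{1,2,3\}$. In a surviving triangle $uvx_j$, the vertex $x_j$ has degree two, and every neighbour of $v$ outside the triangle is adjacent to $u$. In $T'_q$, however, two vertices of the triangle each have a neighbour adjacent to no other vertex of the triangle. So no copy remains.\smallqed

\claim{E}{$T''_q$ is $(0,1)$-hard for $q\ge1$.}
Take triangles $uvx_1$ and $uvx_2$, and paths $x_iy_{ij}m_{ij}$ for $i,j\in\{1,2\}$. Attach $q-1$ frozen leaves to each of $u,x_1,x_2$. Suppose that a solution deletes no edge at $u$. If it deleted $vx_1$, then the triangle $uvx_2$, the path $ux_1y_{11}$ and the leaves at $u$ would remain as a copy. By symmetry, both triangles survive. So each of the four paths loses an edge, and for each $i$ an edge at $m_{i1}$ or $m_{i2}$ is deleted.

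Thus $u,m_{11},m_{12}$ are the terminals of a 3-clause gadget, and we freeze $u$ to get the 2-clause gadget. For the variable gadget, freeze $m_{12},m_{22}$ and take $(t_0,t_1,t_2)=(u,m_{11},m_{21})$.

Given a satisfying assignment, delete $uv$ for each true variable and for each 3-clause whose literal at $u$ is true. For a false variable, delete $y_{i1}m_{i1}$ and $x_iy_{i2}$ for $i=1,2$. In each remaining clause gadget, delete $y_{ij}m_{ij}$ unless $m_{ij}$ is used by a variable gadget, and in that case delete $x_iy_{ij}$. The latter happens at most once, since the clause is satisfied.

Consider a gadget that keeps $uv$. All four of its paths are cut. If its vertex $u$ is a terminal, then $u$ has lost its only edge in the neighbouring gadget; here we use that negative literals occur only in 2-clauses. So every vertex with exactly one neighbour in a surviving triangle is a leaf. This excludes $T''_q$.\smallqed

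Claims A--E prove the lemma.
\end{proof}

\again{lem:all}{Every graph $H\notin\cX$ is $(0,1)$-hard.}
\begin{proof}
We use induction on $n=|V(H)|$. Note that $n\ge4$. By Lemma~\ref{lem:peel}, we may assume that each removal allowed in that lemma gives a graph in $\cX$. If $H$ has an isolated vertex, it is then one of the five graphs of Lemma~\ref{lem:iso}. So assume that $H$ has no isolated vertex. By Lemma~\ref{lem:conn}, we may also assume that neither $H$ nor $\overline H$ is 2-connected.

The graph $H$ is connected, since otherwise $\overline H$ is spanned by some $K_{p,q}$ with $p,q\ge2$. The connected graphs in $\cX$ are $K_1$, $K_2$, $P_3$, $P_4$, $K_3$ and the paw. Removing all leaves from $H$ keeps it connected and keeps all its cycles. Therefore:
\begin{equation}\label{eq:leaf}
\text{if $H$ has a leaf, then $H$ is a tree or its only cycle is a triangle.}
\end{equation}

We show that some vertex $u$ has degree at least $n-2$. Otherwise $\overline H$ has minimum degree at least two. As it is not 2-connected, $\overline H-w$ is disconnected for some vertex $w$, and each of its components has at least two vertices. So $H-w$ is spanned by some $K_{p,q}$ with $p,q\ge2$. It is therefore 2-connected and has a 4-cycle. Since $H$ is not 2-connected, $w$ is a leaf. This contradicts (\ref{eq:leaf}).

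Suppose that $H$ has a leaf. By (\ref{eq:leaf}), $N(u)$ spans at most one edge, and the non-neighbour of $u$, if there is one, is a leaf. So $H$ is one of the graphs $K_{1,r}$, $F_r$, $T_q$, $T'_q$, $T''_q$. All such graphs outside $\cX$ are covered by Lemma~\ref{lem:dom}.

Suppose that $H$ has no leaf, and let $z$ be a cut vertex. Every component of $H-z$ has at least two vertices, so every vertex other than $z$ has degree at most $n-3$. Hence $z=u$ is the only vertex of maximum degree, and $H-u\in\cX$. The only disconnected graph in $\cX$ without isolated vertices is $2K_2$. So $H$ is the butterfly, and Lemma~\ref{lem:dom} applies again.
\end{proof}

\again{lem:two}{The graphs $K_3$, $2K_2$ and $P_4$ are $(0,2)$-hard. The graph $P_4$ and the paw are $(1,1)$-hard.}
\begin{proof}
We use three constructions.

\claim{A}{$K_3$ and $2K_2$ are $(0,2)$-hard.}
We apply Lemma~\ref{lem:glue}. Take three copies of $H$ that share a single vertex $z$, with $d^*(z)=2$. For $H=2K_2$, join all pairs of vertices that lie in no common copy. In the $i$th copy choose an edge $zp_i$ and a terminal $m_i\notin\{z,p_i\}$. The only edge of this copy that avoids $m_i$ is $zp_i$, and $z$ cannot lose three edges. So some terminal is used. To use only $m_i$, delete the two edges $zp_j$ with $j\ne i$ and the edge of the $i$th copy that avoids $z$. No copy remains, because $z$ separates the three copies in the gadget (for $K_3$) or in its complement (for $2K_2$).

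For $2K_2$, an exact variable gadget is given by Lemma~\ref{lem:self}(a). For $K_3$, take triangles $t_0zt_1$ and $t_0zt_2$ with $d^*(z)=2$. A solution that does not use $t_0$ deletes $zt_1$ and $zt_2$. Both $\{zt_0\}$ and $\{zt_1,zt_2\}$ are solutions.\smallqed

\claim{B}{$P_4$ is $(0,2)$-hard and $(1,1)$-hard.}
In the case $(1,1)$, all positive terminals have $a^*=1$. The $k$-clause gadget has a vertex $z$ with a frozen leaf $s$, and paths $zp_im_i$ to its terminals $m_1,\dots,m_k$. For $k=3$, put $d^*(z)=2$ in the case $(0,2)$ and $a^*(z)=1$ in the case $(1,1)$. If no terminal is used, then each path $szp_im_i$ requires the deletion of $zp_i$ or the addition of $zm_i$. But $z$ can afford only $k-1$ edits.

The variable gadget has a vertex $y$ with a frozen leaf $s$ and a path $ypt_0$. If $t_0$ is not used, then $yp$ is deleted and $y$ loses no other edge. The rest of the gadget depends on the case.

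For $(0,2)$, add a vertex $v$ adjacent to $y,t_1,t_2$, with $d^*(v)=2$. If $yp$ is deleted, the paths $syvt_i$ force the deletion of $vt_1$ and $vt_2$. For a true variable we will delete $pt_0,yv$. For a false one we will delete $yp,vt_1,vt_2$.

For $(1,1)$, add a 4-cycle $yrxr'$, an edge $xt_1$ and a path $yqt_2$, and put $a^*(y)=a^*(x)=1$. Suppose that $yp$ is deleted. Since $x$ cannot lose two edges, the paths $syrx$ and $syr'x$ force the addition of $yx$. Now $y$ has spent both budgets, so the paths $syxt_1$ and $syqt_2$ force the deletion of $xt_1$ and $qt_2$. For a true variable we will delete $pt_0,yr,r'x$ and add $yt_2$. For a false one we will delete $yp,xt_1,qt_2$ and add $yx$.

Given a satisfying assignment, make these edits in $G_0$. In each clause gadget, delete $p_im_i$ for every true literal. For each of the at most $k-1$ false literals, delete $zp_i$ or add $zm_i$, within the budgets of $z$. Every terminal loses exactly one of its two edges and gains at most one, so every component lies in one gadget. Each component has a vertex adjacent to all its other vertices, and removing this vertex leaves components with at most three vertices. So the graph is $P_4$-free.\smallqed

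\claim{C}{The paw is $(1,1)$-hard.}
The 3-clause gadget is a paw whose terminals are all vertices except the vertex $c$ of degree three. We freeze the leaf to get the 2-clause gadget.

The variable gadget has a triangle $zss'$ with $s,s'$ frozen, a clique $\{k_1,k_2,k_3,k_4\}$, paths $zpt_0$ and $zp'k_3$, and edges $k_1t_1$ and $k_2t_2$. Put $a^*=1$ on $s,p,p'$. In any solution, one of $p,p'$ keeps its edge to $z$. It must then be joined to $s$, and it forms a triangle with $z$ and $s$. If this vertex is $p$, then $pt_0$ is deleted. If it is $p'$, then $p'k_3$ is deleted. In the second case the clique loses at most one edge, so $k_1$ and $k_2$ both remain in triangles of the clique. This forces the deletion of $k_1t_1$ and $k_2t_2$.

Given a satisfying assignment, edit $G_0$ as follows. For a true variable, add $sp$ and delete $pt_0$, $zp'$, $k_1k_2$ and $k_3k_4$. For a false one, add $sp'$ and delete $zp$, $p'k_3$, $k_1t_1$ and $k_2t_2$. If a clause has a true literal on its triangle, delete the edge from one such terminal to $c$. Otherwise the literal at the leaf is true, and we delete the edge at the leaf. The triangle then becomes a component, because both its terminals have lost their other edge. Now every triangle lies in a component isomorphic to $K_3$, $K_4$ or $K_2\vee 2K_1$. So the graph is paw-free.\smallqed

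In Claims B and C the converse direction is Lemma~\ref{lem:sound}. This completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} extends the classification of $(a,d)$-{\sc Cluster Editing} to every forbidden induced subgraph when $a+d\ge2$. It also shows that the theorem of Gutin and Yeo is exceptional. Unless ${\sf P}={\sf NP}$, their problem and its complement are the only polynomial cases in which both additions and deletions can be needed.

For $a+d=1$ our classification is not complete, since we have not settled the three graphs in $\cU$. In complementary form, the open problems ask whether adding a matching can make a graph free of the claw $K_{1,3}$, of the gem $K_1\vee P_4$, or of the dart $K_1\vee(P_3+K_1)$.

Our reductions use the vertex weights of the model in \cite{AK,GY}. It is natural to ask for the classification when all vertices have the same budgets. The algorithms apply to that setting unchanged, but hardness would need gadgets that replace frozen vertices.

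\end{document}
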